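# Sharp Exponents for Forward Selection with Heteroskedasticity-Robust t-Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies forward selection in which covariates are tested and ranked by Huber–Eicker–White $t$-statistics. The setting is that of Kozbur (2020): $s_0$ relevant covariates, well-behaved sparse eigenvalues, twelve bounded covariate moments, and $\ell_1$-bounded regressions among the covariates. If the design conditions hold for large enough models, the procedure selects $O(s_0+s_0^{6/5}\|\theta_0\|_2^2)$ covariates. An example with i.i.d. data and homoskedastic Gaussian disturbances shows that these exponents cannot be improved. With every nonzero coefficient equal to one, the first $s_0^{11/5-\delta}$ selections can all be false, for any $\delta>0$, and the prediction error then misses the Lasso rate by a power of $s_0$. Theorem 5 of Kozbur (2020) therefore does not hold as stated. Ranking the significant covariates by fit restores the Lasso rate when $s_0^{6/5}\log(p/\alpha)+\log^3(p/\alpha)=o(n)$, where $\alpha\to0$ is the level of the tests. A second example shows that this exponent $6/5$ is also sharp.

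**MSC subject classifications:** 62J05, 62J07. **JEL subject classification:** C55.

**Keywords:** forward regression, robust standard errors, sparsity, lower bounds.

## 1. Introduction

This paper determines how far the guarantees for Testing-Based Forward Model Selection (TBFMS) with robust standard errors can be taken. At each step, TBFMS uses tests to decide which covariates may enter a working regression. It then ranks those covariates and adds the first. A natural choice is to let the robust $t$-statistic of White (1980a) do both jobs.

Kozbur (2020) analyzes that choice for $n$ observations on $p$ covariates, of which $s_0$ are relevant. His Theorem 5 states that the procedure selects $O(s_0)$ covariates and has squared prediction error $O(s_0\log(p/\alpha)/n)$. This is the rate of the Lasso (Bickel, Ritov and Tsybakov, 2009; Belloni et al., 2012). The theorem assumes twelve covariate moments and a sample much larger than $s_0^4\log^3p$. Numbering here follows the arXiv text of that paper.

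The results below separate the two jobs. They hold for any number $q>4$ of covariate moments and depend on the exponent
$$\gamma=\frac{q}{q-2},$$
which equals $6/5$ when $q=12$. Under Kozbur's other design conditions and the growth conditions given below, there are two conclusions.

1. Robust tests work well for deciding eligibility. Combined with ranking by fit, they attain the Lasso rate once $n$ is much larger than $s_0^\gamma\log(p/\alpha)$ (Theorem 1). When $n$ is of order $s_0^\gamma\log p$, they may never reject (Theorem 4).
2. Robust statistics can work badly for ranking. The model size is $O(s_0+s_0^\gamma\|\theta_0\|_2^2)$ (Theorem 2), and this is attained up to an arbitrarily small power of $s_0$ (Theorem 3). The worst case deteriorates as the signal gets stronger.

Theorem 3 is the main result. Its starting point is that the residual of a working model contains the omitted signal. It is well known that misspecification of the mean enters the sandwich variance (White, 1980b; Buja et al., 2019). In the example, the relevant covariates move together on a small fraction of the observations, so the omitted signal is very large there. Any covariate that is large on those observations receives a large standard error. The construction uses this effect to dictate the order of selection, while keeping every regression among up to $K_n$ covariates bounded in $\ell_1$, for a $K_n$ larger than the selected model.

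Earlier analyses of greedy selection mostly rank by fit or by residual correlation; see Das and Kempe (2011), Ing and Lai (2011), and Zhang (2011). Lower bounds are known for ill-conditioned designs (Somani et al., 2018) and for weak greedy algorithms in which an adversary chooses among near-maximizers (Livshitz and Temlyakov, 2003). Here the sparse condition number is bounded and the data alone force the bad choices. Other procedures built on $t$-tests include those of Chudik, Kapetanios and Pesaran (2018) and Kapetanios, Sarafidis and Ventouri (2026). The latter paper uses conventional $t$-statistics and notes that its theory does not establish heteroskedasticity-robust validity of the selection step.

The upper bounds here borrow Zhang's doubling argument and the use of self-normalized sums in Belloni et al. (2012) and Kozbur (2020).

## 2. Precursor: The Lasso Rate When Significant Covariates Are Ranked by Fit

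This section shows that the robust tests themselves are sound, under a much weaker sample size requirement than previously used.

### 2.1. Framework

The data satisfy $y_i=x_i'\theta_0+\varepsilon_i$ for $i\le n$, with $x_i\in\mathbb R^p$. The support $S_0$ of $\theta_0$ has size $s_0\ge1$. Covariates in $S_0$ are called true, and the others false. Write $\mathbb E_n$ for the sample average and $G=\mathbb E_n[x_ix_i']$. Let $\varphi_{\min}(K)(G)$ and $\varphi_{\max}(K)(G)$ be the extreme eigenvalues over principal submatrices of size at most $K$.

For $u,v\in\mathbb R^n$, the product $uv$ is taken coordinatewise, and
$$\langle u,v\rangle=\mathbb E_n[u_iv_i],\qquad \|u\|_{n,r}=\mathbb E_n[|u_i|^r]^{1/r},\qquad \|u\|_n=\|u\|_{n,2}.$$

For $j\notin S$, let
$$\check x_{jS}=\sum_{k\in S\cup\{j\}}[\eta_{jS}]_k\,x_k$$
be the residual from regressing column $j$ on the columns in $S$, so that $[\eta_{jS}]_j=1$. Let $\hat\varepsilon_{jS}$ be the residual from regressing $y$ on the columns in $S\cup\{j\}$. Set
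$$Y_{jS}=\langle\check x_{jS},y\rangle,\qquad V_{jS}=\|\check x_{jS}\hat\varepsilon_{jS}\|_n,\qquad U_{jS}=\sum_k|[\eta_{jS}]_k|\,\|x_k\hat\varepsilon_{jS}\|_n .$$
The absolute robust $t$-statistic for adding $j$ to $S$ is $W_{jS}=\sqrt n\,|Y_{jS}|/V_{jS}$. Kozbur's correction factor is $\hat\tau_{jS}=U_{jS}/V_{jS}$, which is at least one. Let $t_\alpha=\Phi^{-1}(1-\alpha/p)$.

**Definition 1** (*Robust tests*; Kozbur, 2020, Definition 1). For a constant $c_\tau>1$,
$$T_{jS}=1\iff W_{jS}\ge c_\tau\hat\tau_{jS}t_\alpha .$$

The *simplified tests* of his Definition 2 reject when $W_{jS}\ge t_\alpha$.

**Algorithm 1.** *Ranking by fit*

- *Start* with $\hat S=\varnothing$.
- *While* some $j\notin\hat S$ has $T_{j\hat S}=1$, add the one among these that most reduces the residual sum of squares.
- *Return* $\hat S$, its size $\hat s$, and the least squares estimate $\hat\theta$ supported on $\hat S$.

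### 2.2. Formal Analysis

The distribution of the data and all parameters except $q$ and $c_\tau$ may change with $n$.

**Condition 1** (*Regularity with $q>4$ moments*).

1. The disturbance is $\varepsilon_i=\varepsilon_i^{\rm o}+\varepsilon_i^{\rm a}$, and the triples $(x_i,\varepsilon_i^{\rm o},\varepsilon_i^{\rm a})$ are independent across $i$.
2. Almost surely and uniformly in $i$ and $n$: $\mathrm E[\varepsilon_i^{\rm o}|x_i]=0$, $|\varepsilon_i^{\rm a}|=O(n^{-1/2})$, $\mathrm E[\varepsilon_i^4|x_i]=O(1)$ and $\mathrm E[\varepsilon_i^2|x_i]^{-1}=O(1)$.
3. For some $K_n$ with $s_0=o(K_n)$, each of the following is at most a fixed constant with probability $1-o(1)$:
$$\max_j\mathbb E_n[|x_{ij}|^q],\qquad \varphi_{\max}(K_n)(G),\qquad \varphi_{\min}(K_n)(G)^{-1},$$
$$\varphi_{\min}(K_n)(\mathbb E_n[\varepsilon_i^2x_ix_i'])^{-1},\qquad \max_{|S|<K_n,\ j\notin S}\|\eta_{jS}\|_1 .$$

**Condition 2** (*Rates*). The level satisfies $\alpha=o(1)$. With $L_n=\log(p/\alpha)$,
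$$K_n^\gamma L_n+L_n^3=o(n).$$

The hypotheses of Kozbur's Theorem 5 are Condition 1 with $q=12$, together with
$$K_n^4\log^3p=o(n),\qquad \alpha=o(1),\qquad n\alpha\to\infty. \tag{2.1}$$
For $p\ge2$, (2.1) implies Condition 2.

**Theorem 1.** *Under Conditions 1 and 2, Algorithm 1 satisfies*
$$\hat s=O(s_0)\qquad\text{and}\qquad \mathbb E_n[(x_i'\theta_0-x_i'\hat\theta)^2]=O(s_0L_n/n)$$
*with probability $1-o(1)$.*

No bound on the size of $\theta_0$ is needed. Condition 1 survives when $K_n$ is lowered, as long as $K_n/s_0\to\infty$. The effective sample size requirement is therefore $s_0^\gamma L_n+L_n^3=o(n)$.

Kozbur (2020, Section 4.2) proposes this variant. He states, without details, that the argument for his Theorem 5 covers it under (2.1). Theorem 1 gives an independent proof and lowers the exponent of $s_0$ in the sample size from $4$ to $6/5$.

## 3. Ranking by Robust t-Statistics

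This section keeps the tests and changes only the ranking.

### 3.1. Framework

**Algorithm 2.** *Ranking by robust $t$-statistics*

- *Start* with $\hat S=\varnothing$.
- *While* some $j\notin\hat S$ has $T_{j\hat S}=1$, add the one among these with the largest $W_{j\hat S}$.
- *Return* $\hat S$, $\hat s$ and $\hat\theta$ as before.

This is the procedure of Kozbur's Theorem 5. Its worst-case behavior is governed by
$$M_n=s_0+s_0^\gamma\|\theta_0\|_2^2 .$$

### 3.2. Formal Analysis

**Theorem 2.** *Suppose that Conditions 1 and 2 hold and $M_n=o(K_n)$. Then Algorithm 2 satisfies*
$$\hat s=O(M_n)\qquad\text{and}\qquad \mathbb E_n[(x_i'\theta_0-x_i'\hat\theta)^2]=O(M_nL_n/n)$$
*with probability $1-o(1)$.*

If $\|\theta_0\|_2^2=s_0^\rho$ with $\rho\le1-\gamma$, this is the Lasso rate. For larger $\rho$, $M_n$ has order $s_0^{\gamma+\rho}$, and the next theorem shows that this exponent is exact.

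**Theorem 3.** *Fix $q>4$, $\rho>1-\gamma$ and $\delta>0$. There are a constant $A$ and a sequence of i.i.d. data-generating processes such that:*

1. *$p=2n$, $s_0=\lfloor n^{1/A}\rfloor$, and $\varepsilon_i\sim\mathrm N(0,1)$ independently of $x_i$;*
2. *all nonzero coefficients equal $s_0^{(\rho-1)/2}$, so that $\|\theta_0\|_2^2=s_0^\rho$;*
3. *Condition 1 holds, with $M_n=o(K_n)$ and $K_n^4\log^3p=o(n)$.*

*For every fixed $c_\tau>1$ and every $\alpha=o(1)$ with $n\alpha\to\infty$, the following holds with probability $1-o(1)$. Algorithm 2 selects at least $s_0^{\gamma+\rho-\delta}$ false covariates before selecting any true covariate, and*
$$\mathbb E_n[(x_i'\theta_0-x_i'\hat\theta)^2]\ge s_0^{\gamma+\rho-\delta}/n .$$
*The same is true with the simplified tests.*

In these examples $L_n=O(\log s_0)$. Theorems 2 and 3 therefore give the same exponent of $s_0$ for both model size and prediction error. Theorem 1 also applies to these examples, so the loss is due entirely to the ranking.

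The constants in Condition 1 depend on $q$, $\rho$ and $\delta$, and the endpoint $\delta=0$ is not claimed. The example is asymptotic and its constants are large. It limits what can be proved under Condition 1 and is not a description of typical data.

## 4. Examples and Extensions

### 4.1. Twelve Moments

With $q=12$, the examples of Theorem 3 satisfy every hypothesis of Kozbur's Theorem 5. For small $\delta$ they violate both of its conclusions. The table gives the worst-case exponent of $s_0$ in the model size, under the hypotheses of Theorem 2.

| Signal | Ranking by fit | Ranking by robust $t$ |
|---|---|---|
| $\Vert\theta_0\Vert_2^2=O(s_0^{-1/5})$ | $1$ | $1$ |
| $\Vert\theta_0\Vert_2=O(1)$ | $1$ | $6/5$ |
| $\Vert\theta_0\Vert_\infty=O(1)$ | $1$ | $11/5$ |

The gap in the earlier argument is in Lemma 14 of its supplement. That lemma bounds the estimated variance from above through $\|\check x_{jS}\varepsilon\|_n^2$. However, $\hat\varepsilon_{jS}$ also contains the omitted signal, whose contribution can have order $s_0^{\gamma-1}\|\theta_0\|_2^2$. The results here do not contradict the abstract Theorem 4 of that paper, which assumes that test statistics and gains in fit are ordered comparably.

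Kozbur (2020, Section 4.2) also leaves open whether the simplified tests attain the Lasso rate under the same conditions. Theorem 3 shows that they do not.

### 4.2. The Sample Size Needed for Power

The requirement $s_0^\gamma L_n=o(n)$ cannot be weakened to $s_0^\gamma L_n=O(n)$, however the significant covariates are ranked.

**Theorem 4.** *Fix $q>4$ and $R\ge1$. There is a sequence of fixed designs with i.i.d. disturbances that satisfies Condition 1 and has*
$$n/4<p\le n/2,\qquad \|\theta_0\|_2=R,\qquad s_0^\gamma\log p\asymp n,$$
*such that the following holds for every $\alpha=o(1)$. With probability $1-o(1)$, neither the tests of Definition 1 nor the simplified tests reject at the first step. Both algorithms then return $\hat\theta=0$, with squared prediction error at least $R^2/2$.*

In this example the Lasso rate $s_0\log p/n$ tends to zero polynomially fast.

## 5. Conclusion

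This paper has found the worst-case exponents for forward selection with robust $t$-statistics under Condition 1. The exponent $q/(q-2)$ determines both the sample size at which the tests gain power and the cost of using them to rank. That cost is avoided by testing with robust standard errors and ranking by fit.

## Appendix A: Proofs

Write $s=s_0$ and $f=(x_i'\theta_0)_{i\le n}$. Let $P_S$ be the projection onto the columns in $S$, and let $Q_S=I-P_S$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change between appearances. Throughout, $n$ is large.

### A.1. Proof of Theorems 1 and 2

Work on the event in Condition 1, where the sparse eigenvalues of $G$ lie in a fixed interval $[\varphi,\bar\varphi]$ with $\varphi>0$. Call $S$ *admissible* if $|S|\le K_n/2$. Let $\nu=t_\alpha/\sqrt n$. Then $t_\alpha\to\infty$, $\nu^2\le2L_n/n$ and $K_n^\gamma\nu^2\to0$. Define
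$$D(S)=\|Q_Sf\|_n^2,\qquad F_{jS}=\langle\check x_{jS},f\rangle,\qquad F^*(S)=\max_{k\in S_0\setminus S}|F_{kS}|,$$
with $F^*(S)=0$ if $S_0\subseteq S$. For admissible $S$, Condition 1 gives
$$D(S)\ge\varphi\|[\theta_0]_{S_0\setminus S}\|_2^2,\qquad c\le\|\check x_{jS}\|_n\le\|\check x_{jS}\|_{n,q}\le C. \tag{A.1}$$
The bounds on $\check x_{jS}$ hold for all $|S|<K_n$. Note that $1/q+1/(2\gamma)=1/2$ and $2\gamma<4$.

#### A.1.1. The Disturbances

Let $\mathcal W$ be the set of all $\check x_{jS}$ with $S$ admissible. It contains the original columns.

**Lemma 1.** *With probability $1-o(1)$, the following hold uniformly over $w\in\mathcal W$, over $k\le p$, and over linear combinations $u$ of at most $K_n$ columns:*

(a) $c\le\|w\varepsilon\|_n\le C$;

(b) $|\langle x_k,\varepsilon\rangle|\le(1+o(1))\,\nu\,\|x_k\varepsilon\|_n$;

(c) $\|w(\varepsilon+u)\|_n\ge(1-o(1))\|w\varepsilon\|_n$.

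*Proof.* (a) The lower bound follows from the sparse eigenvalue bound on $\mathbb E_n[\varepsilon_i^2x_ix_i']$. For the upper bound, Hölder's inequality gives $\|w\varepsilon\|_n\le\|w\|_{n,q}\|\varepsilon\|_{n,2\gamma}$. Since $2\gamma<4$, the weak law of large numbers bounds the last factor.

(b) Theorem 2.3 of Jing, Shao and Wang (2003) gives the following. Let $X_i$ be independent and centered, and let $d_n=(\sum\mathrm EX_i^2)^{1/2}/(\sum\mathrm E|X_i|^3)^{1/3}$. Then for $0\le t\le d_n$ and an absolute constant $C$,
$$\mathrm P\Big(\sum X_i\ge t\big(\textstyle\sum X_i^2\big)^{1/2}\Big)\le(1-\Phi(t))\big(1+C(1+t)^3/d_n^3\big).$$
Apply this conditionally on the covariates, with $X_i=\pm x_{ik}\varepsilon_i^{\rm o}$. Here $d_n\ge cn^{1/6}$ and $t_\alpha=o(n^{1/6})$. Outside an event of probability $2\alpha(1+o(1))$, therefore, $|\langle x_k,\varepsilon^{\rm o}\rangle|\le\nu\|x_k\varepsilon^{\rm o}\|_n$ for all $k$. Adding $\varepsilon^{\rm a}$ changes each side by $O(n^{-1/2})=o(\nu)$, and (a) gives the claim.

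(c) Choose $\Lambda\to\infty$ with $\Lambda^4K_nL_n=o(n)$. Let $w_i^\flat=w_i1\{|w_i|\le\Lambda\}$. Let $\varepsilon_i^\flat$ be $\varepsilon_i^{\rm o}1\{|\varepsilon_i^{\rm o}|\le\Lambda\}$ minus its mean given $x_i$. Then
$$\|w\varepsilon-w^\flat\varepsilon^\flat\|_n\le\|w\|_{n,q}\|\varepsilon-\varepsilon^\flat\|_{n,2\gamma}+\|w-w^\flat\|_{n,4}\|\varepsilon^\flat\|_{n,4}.$$
This is $o_{\rm P}(1)$ uniformly in $w$, because
$$\mathrm E\|\varepsilon-\varepsilon^\flat\|_{n,2\gamma}^{2\gamma}\le C\Lambda^{2\gamma-4}+o(1),\qquad \|w-w^\flat\|_{n,4}^4\le C\Lambda^{4-q},\qquad \mathrm E\|\varepsilon^\flat\|_{n,4}^4\le C.$$

Condition on the covariates. Fix $w$ and a set of at most $K_n$ columns, and let $P$ project onto the space of products $wu$ with $u$ in their span. The coordinates of $w^\flat\varepsilon^\flat$ are independent, centered and bounded by $2\Lambda^2$. Hoeffding's inequality on a $1/2$-net of the unit sphere of that space gives
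$$\mathrm P\big(\|P(w^\flat\varepsilon^\flat)\|_n>t\mid x\big)\le5^{K_n}\exp\big(-nt^2/(32\Lambda^4)\big).$$
There are at most $(p+1)^{2K_n}$ choices of $w$ and of the columns. Hence $\|P(w\varepsilon)\|_n=o_{\rm P}(1)$ uniformly. Finally, $\|w\varepsilon+wu\|_n\ge\|w\varepsilon\|_n-\|P(w\varepsilon)\|_n$, and (a) applies. ∎

#### A.1.2. Size and Power

**Lemma 2.** *On the event of Lemma 1, for all admissible $S$ and $j\notin S$:*

(a) $c\le V_{jS}\le U_{jS}\le C(1+s^{\gamma-1}D(S))^{1/2}$.

(b) *If $T_{jS}=1$, then $|F_{jS}|\ge c|Y_{jS}|$ and $|F_{jS}|\ge c\nu$.*

(c) *$D(S)\le sF^*(S)^2/\varphi$. There is a constant $C_1$ such that, if $F^*(S)\ge C_1\nu$, an index $k$ attaining $F^*(S)$ has $T_{kS}=1$ and $|Y_{kS}|\ge F^*(S)/2$.*

*Proof.* (a) Put $S'=S\cup\{j\}$, so that $\hat\varepsilon_{jS}=\varepsilon+Q_{S'}f-P_{S'}\varepsilon$. The lower bound follows from Lemma 1(a) and (c).

For the upper bound, Hölder's inequality and interpolation between norms give
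$$\|x_ku\|_n\le C\|u\|_{n,2\gamma}\le C\|u\|_n^{2-\gamma}\|u\|_{n,q}^{\gamma-1}. \tag{A.2}$$
Since $Q_{S'}f=\sum_{k\in S_0\setminus S'}\theta_{0k}\check x_{kS'}$, (A.1) yields $\|Q_{S'}f\|_{n,q}\le C(sD(S))^{1/2}$. Also $\|Q_{S'}f\|_n^2\le D(S)$. Thus $\|x_kQ_{S'}f\|_n^2\le Cs^{\gamma-1}D(S)$.

By Lemma 1(a) and (b), the coefficient vector of $P_{S'}\varepsilon$ has Euclidean norm at most $C|S'|^{1/2}\nu$. Consequently
$$\|P_{S'}\varepsilon\|_n\le C|S'|^{1/2}\nu,\qquad \|P_{S'}\varepsilon\|_{n,q}\le C|S'|\nu. \tag{A.3}$$
By (A.2), $\|x_kP_{S'}\varepsilon\|_n^2\le CK_n^\gamma\nu^2=o(1)$. Adding the three terms of $\hat\varepsilon_{jS}$ and using $\|\eta_{jS}\|_1\le C$ proves (a).

(b) Lemma 1 gives
$$|Y_{jS}-F_{jS}|\le\sum_k|[\eta_{jS}]_k|\,|\langle x_k,\varepsilon\rangle|\le\min\{C\nu,\ (1+o(1))\nu U_{jS}\}. \tag{A.4}$$
Rejection means $|Y_{jS}|\ge c_\tau\nu U_{jS}$. In that case $|F_{jS}|\ge(1-c_\tau^{-1}-o(1))|Y_{jS}|$, and $|Y_{jS}|\ge c\nu$ by (a).

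(c) By (A.1),
$$D(S)=\sum_{k\in S_0\setminus S}\theta_{0k}F_{kS}\le(sD(S)/\varphi)^{1/2}F^*(S),$$
which is the first claim. With (a), it implies
$$\nu U_{kS}\le C\nu+C(s^\gamma\nu^2)^{1/2}F^*(S)=C\nu+o(1)F^*(S).$$
By (A.4), $|Y_{kS}|\ge F^*(S)-C\nu$. A large enough $C_1$ gives the result. ∎

#### A.1.3. Counting Selections

The next lemma uses the doubling argument of Zhang (2011); see Foucart (2013) for its weak greedy form. A proof is included for completeness.

**Lemma 3.** *Consider an increasing chain of admissible sets. Suppose that each step from $S$ to $S'$ has $D(S)>0$ and $D(S)-D(S')\ge c_0F^*(S)^2$, for a constant $c_0>0$. Then the chain has at most $Cs$ steps.*

*Proof.* Start a round at any set of the chain other than the last. List the unselected true coefficients as $|\theta_{(1)}|\ge|\theta_{(2)}|\ge\cdots$. Let $E_l=\sum_{i\ge2^l}\theta_{(i)}^2$, and let $S_0^l$ index the coefficients with $i<2^l$. At this and every later set $S$,
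$$D(S\cup S_0^l)\le\bar\varphi E_l,\qquad D(S)-D(S\cup S_0^l)\le2^lF^*(S)^2/\varphi .$$
The second inequality, as in Das and Kempe (2011), holds because the Gram matrix of the $\check x_{kS}$, $k\in S_0^l\setminus S$, has eigenvalues at least $\varphi$. Each step therefore multiplies $(D-\bar\varphi E_l)_+$ by at most $\exp(-c_0\varphi2^{-l})$.

Let $C_2=3\bar\varphi/\varphi$, and choose an integer $C_3$ with $\exp(-c_0\varphi C_3)\le1/(2C_2)$. If $D\le2\bar\varphi E_{l-1}$, then after $C_32^l$ further steps
$$D\le\bar\varphi E_l+\bar\varphi E_{l-1}/C_2 .$$
Let $l^*$ be the least $l\ge1$ with $E_l<E_{l-1}/C_2$. Then $E_{l^*-1}>0$, so $2^{l^*-1}\le s$. Initially $D\le\bar\varphi E_0$, and for $l<l^*$ the displayed bound is at most $2\bar\varphi E_l$. By induction, within $C_32^{l^*+1}$ steps either the chain ends or
$$D\le2\bar\varphi E_{l^*-1}/C_2<\varphi E_{l^*-1}.$$
In the second case, (A.1) shows that at least $2^{l^*-1}$ true covariates have entered, and the round is complete.

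Completed rounds use at most $4C_3$ steps per true covariate. An incomplete last round uses at most $4C_3s$ steps. ∎

Now follow either algorithm while its working set is admissible. Suppose that it adds $j$ to $S$. By Lemma 2(b), $|F_{jS}|\ge c\nu$, so $D(S)>0$. Moreover, $D$ falls by $F_{jS}^2/\|\check x_{jS}\|_n^2\ge cF_{jS}^2$.

If $F^*(S)<C_1\nu$, then $|F_{jS}|\ge cF^*(S)$. Otherwise $j$ was preferred to the eligible index $k$ of Lemma 2(c). For Algorithm 1 this means $|Y_{jS}|/\|\check x_{jS}\|_n\ge|Y_{kS}|/\|\check x_{kS}\|_n$. For Algorithm 2 it means $|Y_{jS}|/V_{jS}\ge|Y_{kS}|/V_{kS}$. In all cases, Lemma 2 gives
$$D(S)-D(S\cup\{j\})\ \ge\ \begin{cases}cF^*(S)^2&\text{for Algorithm 1,}\\[4pt] \dfrac{cF^*(S)^2}{1+s^{\gamma-1}D(S)}&\text{for Algorithm 2.}\end{cases}$$

Lemma 3 bounds the number of steps of Algorithm 1 by $Cs$.

For Algorithm 2, a step taken while $s^{\gamma-1}D(S)>1$ lowers $D$ by at least $cs^{-\gamma}$, by Lemma 2(c). Since $D(\varnothing)\le\bar\varphi\|\theta_0\|_2^2$, there are at most $Cs^\gamma\|\theta_0\|_2^2$ such steps. Lemma 3 applies to the remaining steps, so the total is at most $CM_n$.

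Both bounds are $o(K_n)$, so each algorithm stops at an admissible set. There $F^*(\hat S)<C_1\nu$, and hence $D(\hat S)\le Cs\nu^2$. By the bound (A.3) for $\hat S$,
$$\mathbb E_n[(x_i'\theta_0-x_i'\hat\theta)^2]=D(\hat S)+\|P_{\hat S}\varepsilon\|_n^2\le C(s+\hat s)\nu^2. \tag{A.5}$$
This proves Theorems 1 and 2. ∎

### A.2. Proof of Theorem 3

Each true covariate receives a block of $m$ false ones. In a particular order, each false covariate explains a fraction of the true one that is close to $1/m$ on the logarithmic scale. The first step constructs such a block without violating the $\ell_1$ bound. The next two steps choose fourth moments that force this order. The last step passes from the population to the sample.

#### A.2.1. A Gaussian Tree

For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum. Conditioning on an index set means conditioning on the corresponding variables.

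**Lemma 4.** *For integers $b\ge2$ and $d\ge1$, there exist:*

- *an ordered set $(\mathcal T,\prec)$ with last element $*$ and with $m$ other elements, where $b^d\le m\le4b^d$;*
- *integer ranks with $\mathrm{rk}(*)=0$ and $1\le\mathrm{rk}(u)\le2d$ for $u\ne*$;*
- *a centered Gaussian vector $(z_u)_{u\in\mathcal T}$ with covariance $\Sigma$, $\mathrm{Var}(z_*)=1$ and $\mathrm{Var}(z_u)\le2$;*

*with the following properties. Put $S(u)=\{v:v\prec u\}$, $\sigma_u^2=\mathrm{Var}(z_u|S(u))$ and $g_u=\mathrm{Cov}(z_*,z_u|S(u))/\sigma_u$.*

(a) *$\|\Sigma\|_\infty\le C_b$ and $\|(\Sigma_S)^{-1}\|_\infty\le C_b$ for every $S\subseteq\mathcal T$, where $C_b\ge1$ does not depend on $d$.*

(b) *$\sigma_u^2\ge1/2$, $g_u\ge(64b)^{-d/2}$ and $g_*^2\ge1/2$.*

(c) *If $k\prec j$ and $\mathrm{Cov}(z_*,z_j|S(k))\ne0$, then $\mathrm{rk}(j)<\mathrm{rk}(k)$ and $|\mathrm{Cov}(z_*,z_j|S(k))|\le2\sigma_jg_j$.*

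*Proof.* Build a tree with root $*$ at depth zero. Every internal node $u$ has $2b$ children $u1,\dots,u(2b)$. The internal nodes are the root and the odd-numbered children at depths less than $d$. Thus $m=2(b+\dots+b^d)$.

Order the nodes recursively: first the subtree of $u1$, then that of $u2$, and so on, and finally $u$. At depth $t\ge1$, odd-numbered children have rank $2t$ and even-numbered children have rank $2t-1$. Below, "descendant" and "ancestor" exclude the node itself.

Let $\lambda=1/(2\sqrt b)$. Take $z_*$ and all $\xi_{u,k}$, for $u$ internal and $1\le k\le2b$, to be independent $\mathrm N(0,1)$ variables. Define
$$\xi_{u,0}=\lambda z_u,\qquad z_{uk}=\xi_{u,k-1}-\xi_{u,k}.$$
By induction, $\mathrm{Var}(z_u)\le2$. Given $z_u$, the descendants of $u$ are independent of all other nodes; call this the Markov property. Also,
$$z_{u1}+\dots+z_{uk}=\lambda z_u-\xi_{u,k}. \tag{A.6}$$

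*Part (a).* Fix $S$. Let $\beta_{uk}$ be the coefficient of $z_u$ in the regression of $z_{uk}$ on $z_u$ and on the descendants of $u$ that lie in $S$. The main claim is
$$\beta_{uk}\ge0,\qquad\sum_k\beta_{uk}\le\lambda. \tag{A.7}$$

The observed nodes in the subtree of $uk$ contribute a Gaussian likelihood for $z_{uk}$, with some precision $w_k\in[0,\infty]$. Infinite precision, which occurs when $uk\in S$, is read as a constraint. A Gaussian conditional mean maximizes the conditional density. Hence $\beta_{uk}=\lambda(\psi_{k-1}-\psi_k)$, where $\psi_0=1$ and $(\psi_1,\dots,\psi_{2b})$ is the unique minimizer of
$$\sum_{k=1}^{2b}\psi_k^2+\sum_{k=1}^{2b}w_k(\psi_{k-1}-\psi_k)^2 .$$
Replacing each $\psi_k$ by $\min_{0\le i\le k}\max(\psi_i,0)$ increases no term. The minimizer is therefore nonnegative and nonincreasing, which proves (A.7). This is the maximum principle for a ladder of resistors.

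By the Markov property, if $j$ is not a descendant of $u$, then
$$\mathrm{Cov}(z_j,z_{uk}|S)=\beta_{uk}\,\mathrm{Cov}(z_j,z_u|S).$$
Given two nodes, use this identity to replace the deeper one by its parent, breaking ties arbitrarily, until the nodes are equal or siblings. The final covariance is at most $2$ in absolute value. By (A.7), the products of $\beta$'s over all downward paths of length $t$ from a given node sum to at most $\lambda^t$. Thus, for each $j$,
$$\sum_k|\mathrm{Cov}(z_j,z_k|S)|\le\Big(\sum_{t\ge0}\lambda^t\Big)\cdot2b\cdot2\cdot\Big(\sum_{t\ge0}\lambda^t\Big)\le16b. \tag{A.8}$$
Taking $S=\varnothing$ bounds $\|\Sigma\|_\infty$.

Let $\Omega=\Sigma^{-1}$. By (A.6), the matrix taking $z$ to the independent variables $z_*$ and $\xi_{u,k}$, $k\ge1$, has absolute row and column sums at most $4b$. Hence $\|\Omega\|_\infty\le16b^2$. Writing $S^c=\mathcal T\setminus S$,
$$(\Sigma_S)^{-1}=\Omega_{SS}-\Omega_{SS^c}\,\mathrm{Var}(z_{S^c}|S)\,\Omega_{S^cS}.$$
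Together with (A.8), this proves (a).

*Part (b).* Let $S^-(u)$ be $S(u)$ without the descendants of $u$. Put
$$\bar\sigma_u^2=\mathrm{Var}(z_u|S^-(u))\le2,\qquad a_u=\mathrm{Cov}(z_*,z_u|S^-(u)).$$
Let $S^-(u)\subseteq S\subseteq S(u)$. By (A.6), the children of an internal $u$ amount to $2b$ independent measurements of $z_u$, with total precision $2b\lambda^2=1/2$. Deeper descendants add no information once the children are known. Therefore
$$\bar\sigma_u^2/2\le\mathrm{Var}(z_u|S)\le\bar\sigma_u^2. \tag{A.9}$$
If $j$ is not a descendant of $u$, the Markov property gives
$$\mathrm{Cov}(z_*,z_j|S)=\mathrm{Cov}(z_*,z_j|S^-(u))-a_u\,\mathrm{Cov}(z_u,z_j|S^-(u))\,\frac{\bar\sigma_u^2-\mathrm{Var}(z_u|S)}{\bar\sigma_u^4}. \tag{A.10}$$
In particular, with $j=u$,
$$\mathrm{Cov}(z_*,z_u|S)=a_u\mathrm{Var}(z_u|S)/\bar\sigma_u^2,\quad\text{which lies between } a_u/2\text{ and }a_u. \tag{A.11}$$

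The set $S^-(uk)$ lies between $S^-(u)$ and $S(u)$. Given this set, (A.6) shows that $z_{uk}$ equals $\lambda z_u-\xi_{u,k}$ plus known terms. The variable $\xi_{u,k}$ is independent of $z_*$, $z_u$ and the conditioning variables. Starting from $a_*=\bar\sigma_*=1$, it follows that
$$\bar\sigma_{uk}^2\ge1,\qquad0<\lambda a_u/2\le a_{uk}\le\lambda a_u. \tag{A.12}$$
Hence $\sigma_u^2\ge1/2$, $g_*^2=\sigma_*^2\ge1/2$ and
$$g_u=a_u\sigma_u/\bar\sigma_u^2\ge a_u/2\ge(\lambda/2)^d/2\ge(64b)^{-d/2}.$$

*Part (c).* If $j$ is an ancestor of $k$, then $\mathrm{rk}(j)<\mathrm{rk}(k)$. By (A.11), $0<\mathrm{Cov}(z_*,z_j|S(k))\le a_j\le2\sigma_jg_j$.

Any other $j\succ k$ lies in the subtree of some $ui'$, where $i'>i$ and $v=ui$ is either $k$ or an ancestor of $k$. The variable $z_j$ depends only on $\xi_{u,i'-1}$, $\xi_{u,i'}$ and the independent variables introduced below $ui'$. None of these enters $z_*$ or the variables in $S(k)$, unless $i'=i+1$ and $v$ is internal. Outside that case the covariance is zero.

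In that case, $j=u(i+1)$ is an even-numbered leaf, and $\mathrm{rk}(j)<\mathrm{rk}(v)\le\mathrm{rk}(k)$. Furthermore,
$$\mathrm{Cov}(z_*,z_j|S^-(v))=0,\qquad\mathrm{Cov}(z_v,z_j|S^-(v))=-1 .$$
Apply (A.9) and (A.10) at the node $v$, followed by (A.12). This gives
$$0\le\mathrm{Cov}(z_*,z_j|S(k))\le a_v/2\le a_j=\sigma_jg_j.\qquad∎$$

Let $H$ be the lower triangular Cholesky factor of $\Sigma$ in the order $\prec$. Then
$$H_{uu}=\sigma_u,\qquad H_{*u}=g_u,\qquad\sum_ug_u^2=1,\qquad\mathrm{Cov}(z_*,z_j|S(k))=\sum_{u\succeq k}H_{ju}g_u .$$

#### A.2.2. The Data-Generating Process

**Parameters.** Put $C_0=64\cdot320^2$ and $\beta_0=\log C_0/\log(C_0b)$. Fix integers $b,J\ge2$ so large that
$$(\beta_0+1/J)(\gamma+\rho-1)<\min\{\delta,\gamma-1\}. \tag{A.13}$$
Fix $\kappa=1/(2C_b)$. For each large $s$, set
$$\theta=s^{(\rho-1)/2},\quad R^2=s\theta^2,\quad h^2=s^{\gamma-1},\quad\pi=\frac{\kappa}{sh^2},\quad Z=R^2h^2=s^{\gamma+\rho-1}.$$
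Let $d$ be the largest integer with $(C_0b)^d\le\kappa Z$, and let $N=\lceil Z^{1/J}\rceil$. Take the tree of Lemma 4 and define
$$\omega_u=h^2\,320^{-\mathrm{rk}(u)},\qquad\mu_u=\omega_ug_u^2\quad(u\ne*),\qquad\mu_*=h^2 .$$
All $\mu_u$ are at most $h^2$. For large $s$, every $k\ne*$ satisfies
$$\kappa R^2\mu_k\ge1,\qquad N^Jg_k^2\ge1,\qquad\kappa\omega_k\ge6J^2N. \tag{A.14}$$
The first two inequalities follow from Lemma 4(b) and the choice of $d$. The third follows from $320^{2d}\le C_0^d\le Z^{\beta_0}$ and (A.13).

Also $m\ge b^d=(C_0b)^{d(1-\beta_0)}\ge cZ^{1-\beta_0}$. By (A.13), for large $s$,
$$sm\ge2s^{\gamma+\rho-\delta}. \tag{A.15}$$

**A decomposition by scale.** Place adjacent intervals $I_u$ of lengths $g_u^2(1-\pi\mu_u)$ in $[0,1]$, starting at zero and running in the reverse of the order $\prec$. Each union $\bigcup_{u\succeq k}I_u$ is then an interval $[0,t]$.

On $L^2[0,1]$, let $\mathsf A_l$ average over the cells of the grid of mesh $N^{-l}$, for $1\le l<J$. Put $\mathsf A_0=0$ and let $\mathsf A_J$ be the identity. The martingale differences $\Pi_l=\mathsf A_l-\mathsf A_{l-1}$, $1\le l\le J$, are mutually orthogonal projections that sum to the identity. For $k\ne*$ they satisfy
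$$\|\Pi_l1_{[0,t]}\|^2\le N^{1-l},\qquad\|\Pi_l1_{I_k}\|^2\le N^lg_k^4. \tag{A.16}$$
The first bound is trivial for $l=1$. For $l\ge2$ it holds because $1_{[0,t]}$ is constant on all but one cell of mesh $N^{1-l}$. For $l<J$, the second follows from $\|\mathsf A_l1_I\|^2\le N^l|I|^2$. For $l=J$, it follows from $|I_k|\le g_k^2\le N^Jg_k^4$.

**One observation.** There are $s$ blocks, indexed by $B$. Draw variables $e_u^B$, $u\in\mathcal T$, from the following mixture of centered Gaussian laws.

- *Regime $0$* has probability $\pi$. All roots share one value, $e_*^B=h\zeta$ with $\zeta\sim\mathrm N(0,1)$. The other $e_u^B$ are $\mathrm N(0,\mu_u)$, independent of one another and of $\zeta$.
- *Regime $l$*, for $1\le l\le J$, has probability $(1-\pi)/J$. With independent Brownian motions $\mathsf W^B$,
$$e_u^B=\Big(\frac J{1-\pi}\Big)^{1/2}\frac1{g_u}\int_0^1\Pi_l1_{I_u}\,d\mathsf W^B .$$

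Define covariates $x_j^B=\sum_uH_{ju}e_u^B$. Add independent $\mathrm N(0,1)$ covariates to bring the total to $2n$. Let
$$y=\theta\sum_Bx_*^B+\varepsilon,$$
where $\varepsilon\sim\mathrm N(0,1)$ is independent of everything else. The true covariates are the $s$ roots.

**Second and higher moments.** Averaging over regimes gives $\mathrm E[(e_u^B)^2]=\pi\mu_u+|I_u|/g_u^2=1$. Distinct $e$'s are uncorrelated, except that two roots have covariance $\pi h^2=\kappa/s$.

Thus $\Gamma=\mathrm E[xx']$ is a block diagonal matrix, with blocks $\Sigma$ and an identity block, plus a perturbation of $\|\cdot\|_\infty$-norm at most $\kappa$. Lemma 4(a) and a Neumann series give
$$\|\Gamma\|_\infty\le2C_b,\qquad\|(\Gamma_S)^{-1}\|_\infty\le2C_b\quad\text{for every }S. \tag{A.17}$$

Every covariate has variance at most $2h^2$ in regime $0$. It has variance at most $4J$ in the other regimes, because each has probability at least $1/(2J)$. Since $h^{q-2}=s$, one has $\pi h^q=\kappa$, and so
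$$\max_j\mathrm E|x_j|^q\le C. \tag{A.18}$$

#### A.2.3. The Order of the Population Statistics

Call $S$ *orderly* if it is a union over blocks of initial segments $S(k_B)$, with $k_B\ne*$ for at least one block. Such a set contains no true covariate. If $k_B\ne*$, call $k_B$ the *next* covariate of block $B$.

In this subsection, $\check x_j$ is the population residual of covariate $j$ on $S$, and $r_j$ is the population residual of $x'\theta_0$ on $S\cup\{j\}$. The population version of $W_{jS}^2/n$ is
$$\bar w_{jS}=\frac{(\mathrm E[\check x_jy])^2}{\mathrm E[\check x_j^2]+\mathrm E[\check x_j^2r_j^2]}.$$

**Lemma 5.** *Let $s$ be large and $S$ orderly. Every next covariate $k$ has $\bar w_{kS}\ge1/(5s^2)$. For every $j\notin S$ that is not next, some next covariate $k$ has $\bar w_{kS}\ge2\bar w_{jS}$.*

*Proof.* The residuals on $S$ of a covariate $j$ in block $B$ and of the signal are
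$$\check x_j=\sum_{u\succeq k_B}H_{ju}e_u^B,\qquad r=\theta\sum_B\sum_{u\succeq k_B}g_ue_u^B .$$
Also $r_j=r-\check x_j\mathrm E[\check x_jy]/\mathrm E[\check x_j^2]$. Within each regime, these variables are centered and jointly Gaussian. Any such pair satisfies
$$\mathrm E[X_1^2]\,\mathrm E[X_2^2]\le\mathrm E[X_1^2X_2^2]\le3\,\mathrm E[X_1^2]\,\mathrm E[X_2^2].$$

*A next covariate $k$ in block $B$.* Here $\check x_k=\sigma_ke_k^B$, and $\sigma_k$ cancels from the ratio. The numerator becomes $\theta^2g_k^2$. The residual $r_k=r-\theta g_ke_k^B$ has the same form as $r$.

In regime $0$, $e_k^B$ has variance $\mu_k$ and $r_k$ has variance at most $\theta^2s^2h^2$. This regime contributes at most $3\pi\mu_k\theta^2s^2h^2=3\kappa R^2\mu_k$ to $\mathrm E[(e_k^B)^2r_k^2]$.

In regime $l\ge1$, (A.16) and independence across blocks bound the two variances by
$$\frac J{1-\pi}N^lg_k^2\qquad\text{and}\qquad\frac J{1-\pi}R^2N^{1-l}.$$
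Together these regimes contribute at most $6J^2NR^2g_k^2$, which is at most $\kappa R^2\mu_k$ by (A.14). Finally, $\mathrm E[(e_k^B)^2]=1\le\kappa R^2\mu_k$. Therefore
$$\bar w_{kS}\ge\frac{\theta^2g_k^2}{5\kappa R^2\mu_k}=\frac1{5\kappa s\omega_k}\ge\frac1{5s^2}. \tag{A.19}$$

*A later false covariate $j\succ k=k_B$ in block $B$.* Here $\mathrm E[\check x_jy]=\theta\,\mathrm{Cov}(z_*,z_j|S(k))$. If this is nonzero, Lemma 4(c) gives $\omega_j\ge320\,\omega_k$ and bounds the numerator by $4\theta^2\sigma_j^2g_j^2$.

In regime $0$, $\check x_j$ has variance at least $\sigma_j^2\mu_j$, and the coefficient of $\zeta$ in $r_j$ is $s\theta g_*h$. The denominator is thus at least $\kappa R^2\sigma_j^2\mu_j/2$. Hence
$$\bar w_{jS}\le\frac8{\kappa s\omega_j}\le\frac1{10\kappa s\omega_k}.$$

*A root $j$.* Here $1/2\le\mathrm E[\check x_j^2]\le1$, and
$$0<\mathrm E[\check x_jy]=\theta\big(\mathrm E[\check x_j^2]+(s-1)g_*^2\kappa/s\big)\le2\theta .$$
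In regime $0$, the coefficient of $\zeta$ is $g_*h$ in $\check x_j$ and at least $(s-4)\theta g_*h$ in $r_j$. For large $s$, the denominator is at least $\pi h^4s^2\theta^2/8=\kappa R^2h^2/8$. Every next covariate $k$ has $h^2\ge320\,\omega_k$, so
$$\bar w_{jS}\le\frac{32}{\kappa sh^2}\le\frac1{10\kappa s\omega_k}.$$

The added independent covariates have $\bar w_{jS}=0$. Comparison with (A.19) completes the proof. ∎

#### A.2.4. Passing to the Sample

Take $n$ i.i.d. observations, with $s=\lfloor n^{1/A}\rfloor$ and $K_n=\lceil s^{\gamma+\rho+1}\rceil$. The constant $A\ge4q$ is chosen last. Clearly $M_n=o(K_n)$. For large $A$, also $s(m+1)\le2n$ and $K_n^4\log^3p=o(n)$.

Consider all monomials of degree two or four in $(x,\varepsilon)$, together with the functions $|x_j|^q$. There are $O(n^4)$ of them. In each regime, every coordinate is Gaussian with variance at most $Cs$. Each of these functions therefore has $L^{40}$ norm at most $Cs^{q/2}\le Cn^{1/8}$.

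By the Marcinkiewicz–Zygmund and Markov inequalities, each sample mean differs from its expectation by more than $n^{-1/4}$ with probability $O(n^{-5})$. With probability $1-o(1)$, all the differences are at most $n^{-1/4}$. Work on this event.

For $|S|\le K_n$, the $S$-submatrices of $G$ and of $\mathbb E_n[\varepsilon_i^2x_ix_i']$ are within $K_nn^{-1/4}=o(1)$ of $\Gamma_S$ in $\|\cdot\|_\infty$. By (A.17), they and their inverses are bounded in this norm, and
$$\|(G_S)^{-1}-(\Gamma_S)^{-1}\|_\infty\le CK_nn^{-1/4}.$$
The vector $\eta_{jS}$ is column $j$ of $(G_{S\cup\{j\}})^{-1}$ divided by its $j$th entry, and that entry is at least $1/G_{jj}$. Together with (A.18), these facts verify Condition 1.

For $|S|<K_n$, express $\check x_{jS}$ and $\hat\varepsilon_{jS}$ as linear combinations of the covariates and $\varepsilon$. Both $K_n$ and $\|\theta_0\|_1$ are bounded by powers of $s$. The coefficient vectors therefore have $\ell_1$ norm at most $s^C$, and differ from their population versions by at most $s^Cn^{-1/4}$. These exponents, and those below, do not depend on $A$.

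Now $Y_{jS}$ and $V_{jS}^2$ are multilinear forms in those vectors and in $(\theta_0,1)$, with sample moments as coefficients. The population version of $V_{jS}^2$ is at least $\mathrm E[\check x_j^2]\ge c$. Uniformly over $|S|<K_n$ and $j\notin S$, it follows that
$$|W_{jS}^2/n-\bar w_{jS}|\le s^{C_4}n^{-1/4},\qquad\hat\tau_{jS}\le s^{C_4},$$
for a constant $C_4$. Choose $A$ so large that $s^{C_4+2}n^{-1/4}\to0$.

Let $S$ be orderly. By Lemma 5, every covariate that is not next has a strictly smaller $W_{jS}$ than some next covariate. Every next covariate $k$ has $W_{kS}\ge\sqrt n/(3s)$. Since $n\alpha\to\infty$, $t_\alpha=O(\sqrt{\log n})$, so $k$ passes both the test of Definition 1 and the simplified test.

The empty set is orderly. By induction, Algorithm 2 adds a next covariate at every step until it has selected the set $\mathcal F$ of all $sm$ false covariates in the blocks. The bound on the number of false selections follows from (A.15).

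The set $\mathcal F$ is nonrandom, and its columns are linearly independent almost surely. Hence $n\|P_{\mathcal F}\varepsilon\|_n^2$ has the $\chi^2_{sm}$ distribution. The identity in (A.5) holds for any $\hat S$. Since $\mathcal F\subseteq\hat S$, it gives
$$\mathbb E_n[(x_i'\theta_0-x_i'\hat\theta)^2]\ge\|P_{\mathcal F}\varepsilon\|_n^2\ge\frac{sm}{2n}$$
with probability $1-o(1)$. Applying (A.15) again proves Theorem 3. ∎

### A.3. Proof of Theorem 4

Let $p$ be the largest power of two not exceeding $n/2$. Set
$$m=\lfloor(\log n)/8\rfloor,\qquad s=\lfloor(p/m)^{1/\gamma}\rfloor,\qquad h^2=\frac p{ms},\qquad\theta=\frac R{\sqrt s}.$$
Then $s^\gamma\log p\asymp n$ and $h^2\asymp s^{\gamma-1}$. Take $S_0=\{1,\dots,s\}$ and $\theta_0=\theta1_{S_0}$.

The first $p$ rows of the design form a Hadamard matrix. The next $m$ rows equal $h1_{S_0}'$, and the remaining rows are zero. The disturbances are independent uniform signs. Then
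$$G=\mathbb E_n[\varepsilon_i^2x_ix_i']=\frac pn\Big(I+\frac1s1_{S_0}1_{S_0}'\Big),$$
whose eigenvalues lie in $[1/4,1]$.

Regressing a true covariate on $k$ other true covariates gives coefficients $1/(s+k)$, and each false covariate is orthogonal to all the others. Hence $\|\eta_{jS}\|_1\le2$. Since $(\gamma-1)q/2=\gamma$, also $\mathbb E_n[|x_{ij}|^q]\le1+mh^q/n=O(1)$. Thus Condition 1 holds with $K_n=p$.

By Hoeffding's inequality, with probability $1-o(1)$,
$$\max_j\Big|\sum_ix_{ij}\varepsilon_i\Big|\le\sqrt{3p\log n},\qquad\sum_{i\le p}y_i^2=p(R^2+1+o(1)).$$
At the first step,
$$W_{j\varnothing}^2=\frac{(\sum_ix_{ij}y_i)^2}{\sum_ix_{ij}^2[\hat\varepsilon_{j\varnothing}]_i^2}.$$

For $j\in S_0$, the relation $s\log n=o(p)$ gives $\sum_ix_{ij}y_i=(2+o(1))p\theta$. The fitted slope is $(2+o(1))\theta$, so each of the $m$ special rows has residual $(1+o(1))hs\theta$. The denominator is at least
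$$(1-o(1))\,mh^4s^2\theta^2=(1-o(1))\,p^2\theta^2/m .$$
Hence $W_{j\varnothing}^2\le(4+o(1))m\le(1/2+o(1))\log n$.

For $j\notin S_0$, the numerator is at most $3p\log n$. The denominator is
$$\sum_{i\le p}y_i^2-\frac1p\Big(\sum_ix_{ij}y_i\Big)^2\ge(2-o(1))p .$$
Hence $W_{j\varnothing}^2\le(3/2+o(1))\log n$.

Both bounds are uniform in $j$. Since $t_\alpha^2\ge(2-o(1))\log n$ and $c_\tau\hat\tau_{j\varnothing}\ge1$, no test rejects. The squared prediction error of $\hat\theta=0$ is $\theta_0'G\theta_0=2pR^2/n\ge R^2/2$. ∎
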